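\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Sharp Completion Threshold for Unpredictable Feature Evolution with Faulty Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the features of a data stream vanish unpredictably, the period that links the old features to the new ones has to be completed. Hou, Zhang and Zhou showed that its $b$ rows, lying in a known subspace of dimension $r$ and coherence $\mu$, are recovered with probability $1-\delta$ from $7\mu r\ln(rb/\delta)$ random entries each. Their theorem needs every observed entry to be correct. However, a sensor that is about to expire may report wrong values. In this paper, a fraction $\eta<1/2$ of the observed entries, at unknown random positions, carry values chosen by an adversary. We prove that a linear program recovers all rows exactly from
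\[
(1+o(1))\,\frac{\mu r\ln(rb/\delta)}{\kappa},\qquad \kappa=1-2\sqrt{\eta(1-\eta)},
\]
entries each, and that no method has a smaller leading constant. For large $rb/\delta$, the earlier budget thus suffices even if $24\%$ of the entries are wrong. More generally, for rows of length $d$ and large $r$, we locate the worst-case threshold for one row at $(d/\kappa)\bigl(1-(\delta/r)^{\mu r/d}\bigr)$ entries. Earlier results on $\ell_1$ sampling determine this number only up to a constant factor.
\end{abstract}

\section{Introduction}
Data streams are often collected by devices that wear out. In a network that monitors an ecosystem, each sensor supplies one feature, and the feature set changes as sensors expire and are replaced. A model trained on the old features stays useful if there is an overlapping period from which a mapping between the two feature sets can be learned~\cite{FESL}.

Sensors do not expire together, so this period is usually incomplete. Hou, Zhang and Zhou~\cite{PUFE} call this setting \emph{Prediction with Unpredictable Feature Evolution} (PUFE). They obtain the row space from the earlier data and complete each row of the overlapping period by least squares. Their Theorem~1 states that
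\begin{equation}\label{eq:old}
s\ge 7\mu r\ln(rb/\delta)
\end{equation}
entries per row, sampled without replacement, give exact recovery with probability $1-\delta$. Here $r$ is the rank, $\mu$ is the coherence and $b$ is the number of rows.

The overlapping period is also the time when the old sensors are least reliable, and one wrong reading can ruin a least squares fit. We therefore ask for the least number of observed entries when a fraction $\eta$ of them are wrong. Its order of magnitude can be obtained from $\ell_1$ sampling theorems~\cite{Tal,CP,CD,NST}. In this paper, we determine the threshold itself. Our contributions are as follows:
\begin{enumerate}
\item we replace the constant $7$ in \eqref{eq:old} by $(1+o(1))/\kappa$, with $\kappa=1-2\sqrt{\eta(1-\eta)}$, for every fault rate $\eta<1/2$; the bound is explicit and is attained by a linear program with no tuning parameter;
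\item we prove a matching lower bound for all methods, and find the threshold also when a constant proportion of the features must be observed;
\item we show that the linear program is stable under dense noise and under further faults at adversarial positions.
\end{enumerate}
Section~\ref{sec:frame} describes the model and Section~\ref{sec:approach} states the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Framework}\label{sec:frame}
Let $d$ be the number of old features. The data seen before the overlapping period form a matrix $A$ of rank $r$. The columns of $V\in\R^{d\times r}$ are an orthonormal basis of its row space, and the rows $V_{(j)}$ of $V$ satisfy
\[
\max_{j\in[d]}\|V_{(j)}\|_2^2\le \mu r/d,\qquad 1\le\mu\le d/r.
\]
The smallest such $\mu$ is at most the incoherence measure of~\cite{PUFE}. As in that paper, $V$ is known, and the rows $\m_1,\dots,\m_b$ of the matrix $M$ to be completed lie in the range of $V$. A row $\m$ reaches the learner as follows:
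\begin{itemize}
\item The surviving features form a uniformly random set $\Omega\subseteq[d]$ of a given size $s$, where $1\le s\le d$.
\item The faulty features form a uniformly random set $T\subseteq\Omega$ of a given size at most $\eta s$, where $0\le\eta<1/2$. The others form $G=\Omega\setminus T$.
\item The learner sees $\Omega$ and $\y\in\R^\Omega$, but not $T$. We have $y_j=m_j$ for $j\in G$. The values on $T$ are arbitrary, and may depend on $V$, $\m$, $\Omega$ and $T$.
\end{itemize}
The sizes may vary between rows, and nothing is assumed about the dependence between rows. In particular, the sets $\Omega$ may be nested, as they are when features vanish for good. The model of~\cite{PUFE} is the case $\eta=0$. Once $M$ is recovered, the later steps of PUFE apply unchanged, so we treat only the completion step.

Throughout, we write
\[
k=\frac{d}{\mu r},\qquad \lambda=\frac{s}{\mu r},\qquad
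\kappa=1-2\sqrt{\eta(1-\eta)},\qquad \rho=\sqrt{\frac{\eta}{1-\eta}}.
\]
A useful example is the \emph{block subspace}, in which each of $r$ unrelated quantities is measured by $k$ identical sensors and any remaining features are zero. On average $\lambda$ sensors of each block survive, and recovery amounts to winning $r$ majority votes. Our results say that, to first order, no subspace of coherence $\mu$ needs more entries than this one.

\section{The Proposed Approach}\label{sec:approach}
We first give the completion method and its guarantee, then show that the guarantee is optimal, and finally add noise.

\subsection{Complete Matrix $M$ from Faulty Entries}
For each row we solve the least absolute deviations problem
\begin{equation}\label{eq:lad}
\min_{\mathbf{c}\in\R^r}\ \|\y-V_\Omega\mathbf{c}\|_1,
\end{equation}
where $V_\Omega$ consists of the rows of $V$ indexed by $\Omega$. This classical linear program uses neither $\eta$ nor $\mu$. Algorithm~\ref{alg} applies it in one pass.

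\begin{algorithm}[ht]
\caption{Complete Matrix $M$ from Faulty Entries}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the basis $V$ of the row space of $A$.
\FOR{$i=1,\dots,b$}
\STATE Receive the set $\Omega$ and the readings $\y$ of row $i$.
\STATE Find any minimizer $\hat{\mathbf{c}}$ of \eqref{eq:lad} and output $\hat\m_i=V\hat{\mathbf{c}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Its failure probability is governed by
\[
\Gamma(s)=\begin{cases}(1-\kappa s/d)^k & \text{if } s\le d/(1+2\rho),\\ e^{-\kappa\lambda}&\text{otherwise.}\end{cases}
\]
The first case includes every $s\le d/3$, and $\Gamma(s)\le e^{-\kappa\lambda}$ always.

\begin{thm}\label{thm:main}
Let $0\le\eta<1/2$, and let a row have $s$ observed entries. With probability at least
\begin{equation}\label{eq:prob}
1-8r(\lambda+16)\,\Gamma(s)
\end{equation}
over $(\Omega,T)$, Algorithm~\ref{alg} recovers the row exactly, whatever the row and the faulty values are. In particular, if $L=\ln(rb/\delta)\ge1$ and every row has
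\begin{equation}\label{eq:new}
s\ge\frac{\mu r}{\kappa}\Bigl(L+\ln\frac{L}{\kappa^2}+6\Bigr)
\end{equation}
observed entries, then all of $M$ is recovered with probability at least $1-\delta$.
\end{thm}

\begin{remark}
For $\eta=0$, both \eqref{eq:lad} and least squares succeed precisely when $V_\Omega$ has rank $r$. Since $L+\ln L+6\le7L$ for $L\ge1$, Theorem~\ref{thm:main} then implies the guarantee \eqref{eq:old}. The leading constant $1/\kappa$ is $2.5$ for $\eta=0.1$ and $5$ for $\eta=0.2$. The budget \eqref{eq:old} tolerates $10\%$ of faults as soon as $rb/\delta\ge250$. When $rb/\delta$ is large, it tolerates any fixed rate with $\kappa>1/7$, that is, any $\eta<(7-\sqrt{13})/14=0.242\ldots$
\end{remark}

\subsection{The Least Number of Observed Entries}
Consider one row, and let $s_0$ be the solution of $r(1-\kappa s_0/d)^k=\delta$, namely
\[
s_0=\frac d\kappa\Bigl(1-(\delta/r)^{\mu r/d}\Bigr).
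\]
For the case in which most features survive we use a second method, \emph{maximum agreement}. It outputs a vector in the range of $V$ that agrees with $\y$ in as many positions as possible.

\begin{thm}\label{thm:sharp}
Fix $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is $r_0=r_0(\eta,\varepsilon)$ such that the following hold for all $d\ge r\ge r_0$, $\mu\in[1,d/r]$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $s\ge(1+\varepsilon)s_0$, then for every $V$ the row is recovered with probability at least $1-\delta$. Algorithm~\ref{alg} achieves this when $s\le d/(1+2\rho)$, and maximum agreement achieves it otherwise.
\item[(b)] If $s\le(1-\varepsilon)s_0$, $|T|=\lfloor\eta s\rfloor$ and $k$ is an integer, then every method, randomized or not, fails with probability greater than $\delta$ for some row of the block subspace and some rule for choosing the faulty values.
\end{enumerate}
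\end{thm}

\begin{remark}
If $\mu r\ln(r/\delta)=o(d)$, then $s_0=(1+o(1))\mu r\ln(r/\delta)/\kappa$. So neither the constant $1/\kappa$ in \eqref{eq:new} nor the rate $0.242\ldots$ can be improved by any method. In every regime the fault rate enters $s_0$ only through the factor $1/\kappa$: in the worst case, $s$ entries with faults are worth $\kappa s$ correct ones. If $k$ is not an integer but $r\lceil k\rceil\le d$, part (b) applies with blocks of size $\lceil k\rceil$. By concavity in $1/k$, this multiplies $s_0$ by a factor between $k/\lceil k\rceil$ and $1$.
\end{remark}

\subsection{Completion under Noise}
Suppose now that the adversary, after seeing $\Omega$ and $T$, corrupts up to $t$ further entries of its choice. Suppose also that the remaining readings are $y_j=m_j+w_j$ for an arbitrary noise vector $\w$.

\begin{thm}\label{thm:noise}
Let $0<\eta<1/2$ and $\tau>2t$. With probability at least $1-8r(\lambda+16)\rho^{-\tau}\Gamma(s)$ over $(\Omega,T)$, the output of Algorithm~\ref{alg} satisfies
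\[
\|\hat\m-\m\|_\infty\le\frac{2\|\w\|_1}{\tau-2t}
\]
for every row, every such corruption and every $\w$.
\end{thm}

\begin{remark}
The choice $\tau=\varepsilon\kappa\lambda/\ln(1/\rho)$ gives $\rho^{-\tau}\Gamma(s)\le e^{-(1-\varepsilon)\kappa\lambda}$. A margin proportional to $\lambda$ therefore costs only a factor $1/(1-\varepsilon)$ in the leading constant.
\end{remark}

\section{Related Works}\label{sec:related}
Table~\ref{tab} lists the closest results, which we now discuss.

\begin{table}[ht]
\centering
\caption{Guarantees for one row in a known subspace of coherence $\mu$, for fixed $\eta$.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
\hline
Approach & Fault rate & Number of entries\\ \hline
PUFE~\cite{PUFE} & $0$ & $7\mu r\ln(r/\delta)$\\
Matrix Chernoff~\cite{Tropp11,IW} & $0$ & $\mu r\ln(r/\delta)$\\
$\ell_1$ sampling~\cite{Tal,CP,CD,NST} & $\eta<1/2$ & $O_\eta(\mu r\ln(r/\delta))$\\
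This paper & $\eta<1/2$ & $(1+o(1))\mu r\ln(r/\delta)/\kappa$, with optimal constant\\ \hline
\end{tabular}
\end{table}

Our starting point is Theorem~1 of~\cite{PUFE}, which rests on the matrix Chernoff inequality~\cite{Tropp11}; see also~\cite{IW}. Letting the deviation parameter of that inequality tend to one already turns the constant $7$ into $1$. We claim no novelty for $\eta=0$.

For $\eta>0$, the closest results are the $\ell_1$ embedding theorems of Talagrand~\cite{Tal} and of Cohen and Peng~\cite{CP}, and the analysis of sampled least absolute deviations by Chen and Derezi\'nski~\cite{CD}. Neumayer, Sch\"afer and Ullrich~\cite{NST} recently made the constants explicit, with a factor $34\varepsilon^{-2}$ for distortion $1\pm\varepsilon$. Applying such a theorem to $G$ and to $T$ separately gives the right order. It loses a constant factor, since it compares the worst direction for $G$ with the worst direction for $T$. From this literature we take the ideas of removing absolute values by contraction~\cite{LT} and of expanding a vector in the sampled rows. Our new step is to weigh the faults against the correct entries direction by direction, and to sum the resulting tail bounds into one matrix trace with no loss in the exponent.

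Error correction by linear programming was analyzed by Cand\`es and Tao~\cite{CT}. Dwork, McSherry and Talwar~\cite{DMT} found its sharp tolerance for Gaussian matrices and adversarial positions, whereas our subspace is arbitrary and our positions are random. Nguyen and Tran~\cite{NT} and Li~\cite{Li} treat sparse signals with unknown support, with unspecified constants and with error signs that are random or fixed in advance. Trading faults at rate $\eta$ for random signs at rate $2\eta$ is an idea of Cand\`es, Li, Ma and Wright~\cite{CLMW}. Lemma~\ref{lem:sign} below makes this trade for all sign patterns at once.

The quantity $\kappa$ is the squared Hellinger distance between the two output laws of a binary symmetric channel. It is known to govern the exact recovery of binary labels on certain random graphs~\cite{HWX,CKST}, and our lower bound is a testing argument of the same kind. Finally, our analysis of maximum agreement counts supports by Karger's random contraction~\cite{Karger}. Counting bounds of this type are known for matroids and codes~\cite{Quanrud,KPS}, and we prove the version that we need.

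\section{Conclusion}\label{sec:conc}
We have determined, to first order, how many entries are needed to complete the overlapping period when some of the surviving features are faulty. The worst subspace is the one made of repeated sensors, and faults at rate $\eta$ multiply the requirement by $1/(1-2\sqrt{\eta(1-\eta)})$. A one-pass linear program attains the threshold whenever $s\le d/(1+2\rho)$.

For larger $s$ the linear program still obeys \eqref{eq:new}, but we reach the smaller threshold $s_0$ only by maximum agreement, for which we have no polynomial-time implementation. Whether the linear program attains $s_0$ there as well remains open.

\begin{thebibliography}{99}
\bibitem{FESL} B.-J. Hou, L. Zhang, and Z.-H. Zhou, ``Learning with feature evolvable streams,'' in \emph{NIPS}, 2017.
\bibitem{PUFE} B.-J. Hou, L. Zhang, and Z.-H. Zhou, ``Prediction with unpredictable feature evolution,'' arXiv:1904.12171.
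\bibitem{Tal} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, 1990.
\bibitem{CP} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{STOC}, 2015.
\bibitem{CD} X. Chen and M. Derezi\'nski, ``Query complexity of least absolute deviation regression via robust uniform convergence,'' in \emph{COLT}, 2021.
\bibitem{NST} S. Neumayer, M. Sch\"afer, and T. Ullrich, ``Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature,'' arXiv:2610.32699.
\bibitem{Tropp11} J. A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, vol. 3, 2011.
\bibitem{IW} I. C. F. Ipsen and T. Wentworth, ``The effect of coherence on sampling from matrices with orthonormal columns, and preconditioned least squares problems,'' arXiv:1203.4809.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
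\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{DMT} C. Dwork, F. McSherry, and K. Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{STOC}, 2007.
\bibitem{NT} N. H. Nguyen and T. D. Tran, ``Exact recoverability from dense corrupted observations via $L_1$ minimization,'' arXiv:1102.1227.
\bibitem{Li} X. Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' arXiv:1104.1041.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol. 58, 2011.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu, ``Achieving exact cluster recovery threshold via semidefinite programming: Extensions,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{CKST} Y. Chen, G. Kamath, C. Suh, and D. Tse, ``Community recovery in graphs with locality,'' in \emph{ICML}, 2016.
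\bibitem{Karger} D. R. Karger, ``Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm,'' in \emph{SODA}, 1993.
\bibitem{Quanrud} K. Quanrud, ``Quotient sparsification for submodular functions,'' in \emph{SODA}, 2024.
\bibitem{KPS} S. Khanna, A. Putterman, and M. Sudan, ``Code sparsification and its applications,'' in \emph{SODA}, 2024.
\bibitem{KB} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol. 34, 1980.
\bibitem{Tropp12} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol. 11, 1983.
\end{thebibliography}

\appendix
This appendix proves the three theorems. We work with the vectors $\ba_j=\sqrt k\,V_{(j)}^\top\in\R^r$, which satisfy
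\begin{equation}\label{eq:frame}
\|\ba_j\|_2\le1,\qquad \sum_{j=1}^d\ba_j\ba_j^\top=kI.
\end{equation}
The range of $V$ consists of the vectors $(\ip{\ba_j}{\z})_{j\in[d]}$ with $\z\in\R^r$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:noise}}
Both theorems follow once the correct entries outweigh the faulty ones in every direction.

\begin{lem}\label{lem:key}
Let $0<\eta<1/2$ and $\tau\ge0$. With probability at least $1-8r(\lambda+16)\rho^{-\tau}\Gamma(s)$,
\begin{equation}\label{eq:margin}
\sum_{j\in G}|\ip{\ba_j}{\z}|-\sum_{j\in T}|\ip{\ba_j}{\z}|>\tau\|\z\|_2\qquad\text{for all }\z\ne0.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:noise}]
In the setting of Theorem~\ref{thm:noise}, write $\Delta_j=\hat m_j-m_j=\ip{\ba_j}{\z}$, so that $|\Delta_j|\le\|\z\|_2$. The difference $|y_j-\hat m_j|-|y_j-m_j|$ is at least $-|\Delta_j|$ at a corrupted entry, and at least $|\Delta_j|-2|w_j|$ at any other observed entry. These differences sum to at most zero, because $\hat\m$ is optimal. Hence
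\[
\sum_{j\in G}|\Delta_j|-\sum_{j\in T}|\Delta_j|\le2\|\w\|_1+2t\|\z\|_2.
\]
Under \eqref{eq:margin}, either $\z=0$ or $(\tau-2t)\|\z\|_2<2\|\w\|_1$. This proves Theorem~\ref{thm:noise}. With $\tau=t=0$ and $\w=0$ it proves \eqref{eq:prob} for $\eta>0$. An empty $T$ is allowed for every $\eta>0$, so the case $\eta=0$, $s<d$ follows by letting $\eta\downarrow0$. The case $\eta=0$, $s=d$ is trivial.

For \eqref{eq:new}, note that $(\lambda+16)e^{-\kappa\lambda}$ decreases for $\lambda\ge1/\kappa$. Each row therefore fails with probability at most
\[
8re^{-L-6}\,\frac{\kappa\bigl(L+\ln L+2\ln(1/\kappa)+6\bigr)+16\kappa^2}{L}\le 200\,e^{-6}\,\frac\delta b<\frac\delta b.
\]
A union bound over the rows finishes the proof.
\end{proof}

To prove Lemma~\ref{lem:key} we need four supporting lemmas. Put
\[
p=s/d,\qquad \alpha=(1-\eta)p,\qquad \beta=\eta p=\rho^2\alpha.
\]
In the \emph{independent model}, $\xi_1,\dots,\xi_d$ are independent and equal $1,-1,0$ with probabilities $\alpha,\beta,1-p$. There we set $G=\{j:\xi_j=1\}$ and $T=\{j:\xi_j=-1\}$. Call an event about $(G,T)$ \emph{monotone} if it persists when an element is deleted from $G$, and when an element outside $G\cup T$ is added to $T$.

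\begin{lem}\label{lem:transfer}
The probability of a monotone event in the model of Section~\ref{sec:frame} is at most four times its probability in the independent model.
\end{lem}
\begin{proof}
Let $\pi(n,f)$ be its probability when $(G,T)$ is a uniformly random disjoint pair of sizes $(n,f)$. Deleting and then adding random elements shows that $\pi(n',f')\ge\pi(n,f)$ whenever $n'\le n$, $f'\ge f$ and $n'+f'\le d$. In the independent model, $(G,T)$ is uniform given its sizes. So it suffices to show that there $\Pr\{|G|\le n,\ |T|\ge f\}\ge1/4$, where $(n,f)$ are the sizes in Section~\ref{sec:frame}.

We have $n\ge\lceil d\alpha\rceil$ and $f\le\lfloor d\beta\rfloor$. A binomial law has a median between the floor and the ceiling of its mean~\cite{KB}, so each of the two conditions has probability at least $1/2$. Given $|G|=i$, the size $|T|$ is binomial with parameters $d-i$ and $\beta/(1-\alpha)$. Thus $\Pr\{|T|\ge f\mid |G|=i\}$ and $\mathbf 1_{i\le n}$ are both nonincreasing in $i$. By Chebyshev's association inequality the two conditions are nonnegatively correlated.
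\end{proof}

The next lemma is a form of the contraction principle~\cite{LT}. For the absolute value it holds at the level of probabilities.

\begin{lem}\label{lem:sign}
Let $f,x_1,\dots,x_n$ be real functions on a set $K$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For every $\tau$,
\[
\Pr\Bigl\{\exists z\in K: f(z)+\sum_i\epsilon_i|x_i(z)|\le\tau\Bigr\}\le
\Pr\Bigl\{\exists z\in K: f(z)+\sum_i\epsilon_ix_i(z)\le\tau\Bigr\}.
\]
\end{lem}
\begin{proof}
Let $n=1$. If the left event holds for $\epsilon_1=1$, its witness $z$ makes the right event hold for both signs. If it holds for $\epsilon_1=-1$, its witness makes the right event hold for at least one sign. This proves the case $n=1$. In general, remove the absolute values one at a time, conditioning on the other signs and absorbing their terms into $f$.
\end{proof}

The third lemma is a scalar estimate. Put
\[
g=\alpha-\beta=\alpha(1-\rho^2),\qquad h=1-g,\qquad q=2\beta/h\in(0,1],\qquad D=\kappa p=\alpha(1-\rho)^2.
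\]

\begin{lem}\label{lem:scalar}
There are $0<\theta\le\ln(1/\rho)$ and $\gamma\ge0$ such that $(he^\gamma+ge^{-\theta})^k\le\Gamma(s)$ and
\begin{equation}\label{eq:mgf}
1-q+q\cosh(\theta c)\le e^{\gamma c^2}\qquad\text{for }|c|\le1.
\end{equation}
\end{lem}
\begin{proof}
In the first two cases we take $\theta=\ln(1/\rho)$, for which
\begin{equation}\label{eq:ident}
hq(\cosh\theta-1)=\rho D,\qquad h+\rho D+g\rho=1-D.
\end{equation}

\emph{Case 1: $p\le1/(1+2\rho)$.} Then $4\beta\cosh\theta=2\rho p\le1-p=h-2\beta$, that is, $2q\cosh\theta\le1-q$. For $0\le x\le\theta$ we have $\sinh x\le x\cosh\theta$, and so $2q\sinh^2x\le(1-q)x\sinh x$. Integrating from $0$ gives
\[
q(\sinh x\cosh x-x)\le(1-q)(x\cosh x-\sinh x).
\]
For $F(u)=1-q+q\cosh\sqrt u$, the value of $FF''-(F')^2$ at $u=x^2$ is $q/(4x^3)$ times the right side minus the left side. Hence $\ln F$ is convex on $[0,\theta^2]$. Since $F(0)=1$, \eqref{eq:mgf} holds with $\gamma=\ln F(\theta^2)$. By \eqref{eq:ident}, $he^\gamma+ge^{-\theta}=1-D$, as required.

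For larger $p$ we need $he^\gamma+ge^{-\theta}\le e^{-D}$. We distinguish two cases.

\emph{Case 2: $\rho\ge1/3$ or $h\ge\rho/(1+2\rho)$.} We claim that
\begin{equation}\label{eq:star}
h\ge\rho^2+\rho D\,(\rho/2+1/3).
\end{equation}
Since $\alpha\le1/(1+\rho^2)$, we have $h-\rho^2\ge\rho^2(1-\rho^2)/(1+\rho^2)$ and $D\le(1-\rho)^2/(1+\rho^2)$. If $\rho\ge1/3$, the claim follows from $\rho(1+\rho)\ge1/3\ge(1-\rho)(\rho/2+1/3)$. If $\rho<1/3$, then $h\ge3\rho/5$, while the right side of \eqref{eq:star} is at most $\rho^2+\rho(1-\rho)^2/2=\rho(1+\rho^2)/2\le5\rho/9$.

Take $\gamma=q(\cosh\theta-1)=\rho D/h$. Then \eqref{eq:mgf} holds because $\cosh(\theta c)-1\le c^2(\cosh\theta-1)$. By \eqref{eq:star} we have $\gamma<3$, so the exponential series gives $e^\gamma\le1+\gamma+\gamma^2/(2(1-\gamma/3))$. Using \eqref{eq:ident} and then \eqref{eq:star},
\[
he^\gamma+g\rho\le1-D+\frac{\rho^2D^2}{2(h-\rho D/3)}\le1-D+\frac{D^2}{2+D}=\frac{2-D}{2+D}\le e^{-D}.
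\]

\emph{Case 3: $\rho<1/3$ and $h<\rho/(1+2\rho)$.} Since $D=(1-h)(1-\rho)/(1+\rho)$, the second condition says that $D<1-3h$. Take $\theta=\ln3$ and $\gamma=\theta^2/2<\ln(11/6)$. Then \eqref{eq:mgf} holds because $\cosh x\le e^{x^2/2}$. The tangent bound $e^x\ge(1+x+\ln2)/2$ gives
\[
he^\gamma+ge^{-\theta}\le\frac13+\frac{3h}2\le\frac{\ln2+3h}2\le e^{3h-1}\le e^{-D}.\qedhere
\]
\end{proof}

\begin{lem}[Lemma 3.4 of~\cite{Tropp12}]\label{lem:tropp}
Independent bounded random symmetric matrices $Y_1,\dots,Y_d$ of the same size satisfy
$\E\tr\exp\bigl(\sum_jY_j\bigr)\le\tr\exp\bigl(\sum_j\ln\E e^{Y_j}\bigr)$.
\end{lem}

These tools give the main lemma.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The failure of \eqref{eq:margin} is a monotone event. By Lemma~\ref{lem:transfer}, it suffices to show that in the independent model
\[
\mathcal E=\Bigl\{\sum_j\xi_j|\ip{\ba_j}{\z}|\le\tau\text{ for some unit vector }\z\Bigr\}
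\]
has probability at most $r(2\lambda+31)\rho^{-\tau}\Gamma(s)$. Take $\theta,\gamma$ from Lemma~\ref{lem:scalar} and put $\omega=\theta+\gamma$.

\emph{Step 1: random signs.} Write $\xi_j=\chi_j+(1-\chi_j)\zeta_j$ with all variables independent. Here $\chi_j$ is Bernoulli with mean $g$, and $\zeta_j$ equals $1,-1,0$ with probabilities $q/2,q/2,1-q$. This is the right law because $hq/2=\beta$ and $g+\beta=\alpha$. Let
\[
S=\{j:\chi_j=1\},\qquad X=\sum_{j\in S}\ba_j\ba_j^\top,\qquad \bv=\sum_{i\notin S}\zeta_i\ba_i.
\]
Lemma~\ref{lem:sign}, applied conditionally on $S$ and on all $|\zeta_i|$, gives $\Pr(\mathcal E\mid S)\le\Pr(\mathcal E'\mid S)$, where
\[
\mathcal E'=\Bigl\{\sum_{j\in S}|\ip{\ba_j}{\z}|+\ip{\bv}{\z}\le\tau\text{ for some unit vector }\z\Bigr\}.
\]
In Steps 2 and 3 we prove that, for every $S$,
\begin{equation}\label{eq:cond}
\Pr(\mathcal E'\mid S)\le e^{\theta\tau+\gamma k}\,\tr\bigl[(2X+31I)e^{-\omega X}\bigr].
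\end{equation}
Let $x_*\le k$ be the smallest eigenvalue of $X$. If $\theta x_*<2+\sqrt2$, the right side is at least $31e^{\gamma(k-x_*)-\theta x_*}\ge31e^{-2-\sqrt2}>1$. So we may assume that $\theta x_*\ge2+\sqrt2$.

\emph{Step 2: finitely many directions.} In this step and the next, $j$ ranges over the elements of $S$ with $\ba_j\ne0$. Define
\[
\nu_j=\frac1{\|X^{-1}\ba_j\|_2},\qquad \bu_j=\nu_jX^{-1}\ba_j,\qquad \sigma_j=\bu_j^\top X\bu_j.
\]
Each $\bu_j$ is a unit vector. Every unit vector $\z$ equals $X^{-1}X\z=\sum_jc_j\bu_j$ with $c_j=\ip{\ba_j}{\z}/\nu_j$. Hence $\sum_j|c_j|\ge1$, and
\[
\sum_j|\ip{\ba_j}{\z}|+\ip{\bv}{\z}\ge\sum_j|c_j|\bigl(\nu_j-|\ip{\bv}{\bu_j}|\bigr).
\]
So $\mathcal E'$ forces $|\ip{\bv}{\bu_j}|\ge\nu_j-\tau$ for some $j$. By \eqref{eq:frame} and \eqref{eq:mgf},
\[
\E\bigl[e^{\pm\theta\ip{\bv}{\bu_j}}\mid S\bigr]\le\exp\Bigl(\gamma\sum_{i\notin S}\ip{\ba_i}{\bu_j}^2\Bigr)=e^{\gamma(k-\sigma_j)}.
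\]
Markov's inequality and a union bound yield
\begin{equation}\label{eq:union}
\Pr(\mathcal E'\mid S)\le2e^{\theta\tau+\gamma k}\sum_je^{-\theta\nu_j-\gamma\sigma_j}.
\end{equation}

\emph{Step 3: from the sum to a trace.} Since $X\bu_j=\nu_j\ba_j$, we have $x_*\le\sigma_j=\nu_j\ip{\bu_j}{\ba_j}\le\nu_j$. On $[x_*,\infty)$ the function $x^2e^{-\theta x}$ is decreasing. On the same interval $\varphi(x)=x^2e^{-\omega x}$ is convex, because $\varphi''(x)=(\omega^2x^2-4\omega x+2)e^{-\omega x}$ and $\omega x_*\ge2+\sqrt2$. These two facts and Jensen's inequality give
\[
e^{-\theta\nu_j-\gamma\sigma_j}\le\nu_j^{-2}\varphi(\sigma_j)\le\nu_j^{-2}\,\bu_j^\top\varphi(X)\bu_j=\ba_j^\top e^{-\omega X}\ba_j.
\]
The right sides sum to $\tr(Xe^{-\omega X})$. With \eqref{eq:union} this proves \eqref{eq:cond}.

\emph{Step 4: averaging over $S$.} Regard $X=\sum_{j=1}^d\chi_j\ba_j\ba_j^\top$ as a function of real variables $\chi_j$. The trace exponential is convex, so $\ba_j^\top e^{-\omega X}\ba_j=-\omega^{-1}\partial_{\chi_j}\tr e^{-\omega X}$ is nonincreasing in $\chi_j$. Therefore
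\[
\E\tr(Xe^{-\omega X})=\sum_{j=1}^d\E\bigl[\chi_j\,\ba_j^\top e^{-\omega X}\ba_j\bigr]\le g\sum_{j=1}^d\E\,\ba_j^\top e^{-\omega X}\ba_j=gk\,\E\tr e^{-\omega X},
\]
and $gk\le pk=\lambda$. Next, $\psi(x)=\ln(h+ge^{-\omega x})$ is convex with $\psi(0)=0$, so $\psi(x)\le x\psi(1)$ on $[0,1]$. It follows that
$\ln\E e^{-\omega\chi_j\ba_j\ba_j^\top}=\psi(\ba_j\ba_j^\top)\preceq\psi(1)\ba_j\ba_j^\top$.
Lemma~\ref{lem:tropp}, \eqref{eq:frame} and the monotonicity of the trace exponential give $\E\tr e^{-\omega X}\le r(h+ge^{-\omega})^k$. Taking expectations in \eqref{eq:cond}, we obtain
\[
\Pr(\mathcal E)\le r(2\lambda+31)\,e^{\theta\tau}\,(he^\gamma+ge^{-\theta})^k\le r(2\lambda+31)\rho^{-\tau}\Gamma(s).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We begin with a counting lemma. A \emph{support} is a set of the form $\{j:\ip{\ba_j}{\z}\ne0\}$ with $\z\ne0$.

\begin{lem}\label{lem:count}
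Every support has at least $k$ elements, and there are at most $(2erk)^{n/k}$ supports of size $n$.
\end{lem}
\begin{proof}
For a subspace $W\subseteq\R^r$, let $\supp W$ be the set of $j$ such that $\ba_j$ is not orthogonal to $W$. The projections of the $\ba_j$ onto $W$ have norm at most one, and by \eqref{eq:frame} their squared norms sum to $k\dim W$. Hence $|\supp W|\ge k\dim W$, which includes the first claim.

Build a random chain from $W_r=\R^r$. For $i=r,\dots,2$, draw $j$ uniformly from $\supp W_i$ and put $W_{i-1}=W_i\cap\ba_j^\perp$. Then $\dim W_i=i$ and the sets $\supp W_i$ shrink strictly, so at most one of them has size $n$. It suffices to show that a given support $C$ of size $n$ occurs among them with probability at least $(2erk)^{-x}$, where $x=n/k\ge1$.

Let $W=\{\z:\ip{\ba_j}{\z}=0\text{ for all }j\notin C\}$, so that $W\ne\{0\}$ and $\supp W=C$. Suppose that $W_i\supseteq W$ and $\supp W_i\ne C$. Then $i\ge2$ and $|\supp W_i|\ge\max\{ki,n+1\}$. If the next index lies outside $C$, then $W_{i-1}\supseteq W$. Thus $C$ occurs with probability at least
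\[
\prod_{i=2}^r\max\Bigl\{1-\frac xi,\ \frac1{n+1}\Bigr\}.
\]
Note that $n+1\le2kx$, and put $l=\lfloor x\rfloor+1$. If $r<l$, then $r\le x$ and the product is at least $(2kx)^{-r}=(2kr)^{-r}(x/r)^{-r}\ge(2kr)^{-x}e^{-x}$. If $r\ge l$, the factors with $i\le l$ contribute at least $(2kx)^{-x}$. By Bernoulli's inequality the others contribute at least
\[
\prod_{i=l+1}^r\Bigl(1-\frac li\Bigr)^{x/l}=\binom rl^{-x/l}\ge\Bigl(\frac{er}l\Bigr)^{-x}\ge\Bigl(\frac{er}x\Bigr)^{-x}.
\]
In both cases the product is at least $(2erk)^{-x}$.
\end{proof}

In the rest of the proof, $L=\ln(r/\delta)$ and $x_0=\kappa s_0/d$, so that $(1-x_0)^k=e^{-L}$. ``Large $r$'' means large in terms of $\eta$ and $\varepsilon$ only.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Suppose that maximum agreement returns $\hat\m\ne\m$. The positions where they differ form a support $C$. Compared with $\m$, the vector $\hat\m$ loses an agreement at each element of $C\cap G$, and can gain one only on $C\cap T$. Hence $|C\cap G|\le|C\cap T|$. The existence of such a support is a monotone event. In the independent model, a given $C$ has this property with probability at most $(\E\rho^{\xi_1})^{|C|}=(1-\kappa p)^{|C|}$.

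Put $Q=2erk(1-\kappa p)^k$. If $Q\le1/2$, Lemma~\ref{lem:count} bounds the probability of the event by
\[
\sum_{n\ge k}Q^{n/k}\le\frac Q{1-Q^{1/k}}\le\frac{kQ}{1-Q}\le2kQ.
\]
If $Q>1/2$, the bound $2kQ$ is trivial. By Lemma~\ref{lem:transfer}, maximum agreement fails with probability at most $16erk^2(1-\kappa p)^k$.

We use this method only when $p>1/3$, and then $k\le3\lambda$. Together with Theorem~\ref{thm:main}, this shows that the method named in (a) fails with probability at most
\[
400\,r(1+\lambda)^2e^{-Y}\le400\,r(1+Y/\kappa)^2e^{-Y},\qquad Y=-k\ln(1-\kappa p)\ge\kappa\lambda.
\]
If $s\ge(1+\varepsilon)s_0$, then $1-\kappa p\le1-(1+\varepsilon)x_0\le(1-x_0)^{1+\varepsilon}$, so $Y\ge(1+\varepsilon)L\ge\ln r$. For large $r$ the bound is therefore at most $re^{-Y/(1+\varepsilon)}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Since $rk\le d$, there are disjoint blocks $J_1,\dots,J_r\subseteq[d]$ of size $k$. Let the columns of $V$ be $\mathbf 1_{J_l}/\sqrt k$. This $V$ has coherence $\mu$. Let $\m$ equal an independent uniform sign on each block, and zero elsewhere. It suffices to bound the failure probability averaged over $\m$. If $s\le r-2$, two blocks are unobserved, and every method fails with probability at least $3/4$ even when no value is altered. So assume that $s\ge r-1$.

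Fix $\eta'\in(0,\eta)$ such that the corresponding $\kappa'$ satisfies $\kappa<\kappa'\le(1+\varepsilon/4)\kappa$, and define $\rho'$ from $\eta'$ likewise. The adversary draws $Z\sim\mathrm{Bin}(s,\eta')$. If $Z\le|T|$, it flips the signs of a uniformly random $Z$-subset of $T$. Otherwise it alters nothing. Compare this with the \emph{ideal experiment}, in which every observed sign is flipped independently with probability $\eta'$. By Hoeffding's inequality the two experiments are at total variation distance at most
\begin{equation}\label{eq:tv}
\Pr\{Z>\eta s\}\le e^{-2(\eta-\eta')^2s}.
\end{equation}

In the ideal experiment, the least probability of misjudging one sign from $n$ readings is
\[
\err(n)=\frac12\sum_{i=0}^n\binom ni\min\bigl\{(\eta')^i(1-\eta')^{n-i},\ (\eta')^{n-i}(1-\eta')^i\bigr\}.
\]
It is nonincreasing in $n$, since a reading can be ignored. The terms $i=0$ and $i=\lceil n/2\rceil$ give, respectively,
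\begin{equation}\label{eq:err}
\err(n)\ge\frac{(\eta')^n}2,\qquad \err(n)\ge\frac{\rho'(1-\kappa')^n}{2(n+1)}.
\end{equation}
Let $H_l=|\Omega\cap J_l|$. Given $\Omega$ the blocks are independent, so the least failure probability in the ideal experiment is $P_0=1-\E\prod_l(1-\err(H_l))$. Multivariate hypergeometric variables are negatively associated~\cite{JP}. In particular, $\E\prod_lf(H_l)\le\prod_l\E f(H_l)$ for every nonnegative nondecreasing $f$. Therefore
\begin{equation}\label{eq:P0}
P_0\ge1-\bigl(1-\E\err(H_1)\bigr)^r.
\end{equation}

We first show that \eqref{eq:tv} is negligible. Since $\E H_1\le s/r$, the bounds \eqref{eq:err} and \eqref{eq:P0} and Jensen's inequality give $P_0\ge\E\err(H_1)\ge\frac12(\eta')^{s/r}$. For large $r$ and all $s\ge r-1$, this is at least ten times the right side of \eqref{eq:tv}. So every method fails with probability at least $0.9P_0$ against our adversary.

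It remains to bound $P_0$ in terms of $\delta$. Reveal one at a time whether the elements of $J_1$ lie in $\Omega$. Each does so with conditional probability at most $p'=\min\{1,s/(d-k)\}$. Thus $H_1$ is stochastically dominated by $B\sim\mathrm{Bin}(k,p')$. Both $(1-\kappa')^B$ and $1/(B+1)$ decrease in $B$, so \eqref{eq:err}, Chebyshev's association inequality and Jensen's inequality give
\[
\E\err(H_1)\ge\E\err(B)\ge\frac{\rho'(1-\kappa'p')^k}{2(1+kp')}.
\]
Since $k\le d/r$, we have $p'\le(1+\varepsilon/4)p$ for large $r$. Then $s\le(1-\varepsilon)s_0$ implies
\[
\kappa'p'\le(1+\varepsilon/4)^2(1-\varepsilon)x_0\le(1-\varepsilon/2)x_0.
\]
By Bernoulli's inequality, $(1-\kappa'p')^k\ge e^{-(1-\varepsilon/2)L}$. This also gives $kp'\le L/\kappa$. Consequently, for large $r$,
\[
r\,\E\err(H_1)\ge\delta\,\frac{\rho'e^{\varepsilon L/2}}{2(1+L/\kappa)}\ge4\delta.
\]
By \eqref{eq:P0} and $\delta\le1/2$, we get $P_0\ge1-e^{-4\delta}\ge1.7\delta$. Every method therefore fails with probability at least $0.9P_0>\delta$.
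\end{proof}

\end{document}
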